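\documentclass{autart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rf}{\mathrm{f}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Long-Horizon Economic MPC Without Strict Dissipativity: Pad\'e Poles in the Linear Quadratic Case and Geodesic Motion on Manifolds of Optimal Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
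Strict dissipativity fails when a system can oscillate, drift, or rest at different steady states at no extra cost. We determine the long-horizon closed loop of economic model predictive control (MPC) in two such settings. For stabilizable linear quadratic problems, possibly indefinite and singular, we prove that every terminal cost strictly above a quadratic storage function admits a stabilizing optimal feedback for all large horizons $N$. Each cost-free Jordan block of size $m$ at a point $\mu$ of the unit circle generates the poles $\mu(1+s/N)+O(N^{-2})$, where $s$ runs over the poles of the $[m-1/m]$ Pad\'e approximant of $e^{-s}$. For smooth nonlinear problems, we assume that the optimal steady states form a compact connected manifold without boundary in the interior of the constraints, with controllable linearizations and a rotated cost that grows quadratically away from it. For any lower semicontinuous terminal cost that keeps the problem feasible, including zero, the closed loop asymptotically follows a shortest geodesic to a target set given by a backward optimal control problem, and the remaining distance decays as $e^{-k/N}$. If the rotated terminal cost grows quadratically from one optimal steady state, that steady state is exponentially stable with exponent $(1+o(1))/N$.
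\end{abstract}

\begin{keyword}
Economic model predictive control; dissipativity; exponential stability; generalized Riccati equations; Pad\'e approximation; geodesics.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In economic Model Predictive Control (MPC), the input is obtained by repeatedly solving a finite-horizon Optimal Control Problem (OCP) whose stage cost measures actual performance. Nothing in such a cost asks the state to converge. Stability is therefore usually deduced from strict dissipativity, either with terminal conditions~\cite{Angeli2012,Amrit2011} or, in a practical sense, without them~\cite{Grune2013,Grune2014}. Under the same assumption, a terminal cost which suitably dominates a storage function can replace terminal constraints~\cite{ZanonGrune,GruneZanon}.

For linear quadratic problems with non-unique optimal inputs, Zanon~\cite{Zanon2025}, building on~\cite{Olanrewaju2017,Ferrante2013}, shows that strict pre-dissipativity characterizes the existence of an exponentially stable optimal closed loop. He also shows that, in the strict case, terminal costs above the solution of a reverse Riccati equation stabilize for long horizons. The case in which only some optimal solutions stabilize is left largely open there.

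Strictness can fail for structural reasons, e.g., when one minimizes the control energy of a spacecraft~\cite{Maier2026} or when the cost does not depend on the state~\cite{Arastou2026}. Several things are known in such situations. The Riccati recursion can still converge~\cite{deSouza1986}, but the limiting feedback may leave poles on the unit circle, so that convergence does not decide stability. Terminal equality constraints stabilize controllable linear systems with positive definite input weight~\cite{Kleinman1974,Kwon1978}, and monotonicity of the recursion gives further sufficient conditions~\cite{Bitmead1985}. Dissipativity with respect to a set yields convergence to that set~\cite{Martin2019,Arastou2026}, and the turnpike theorems of~\cite{Faulwasser2022,Trelat2023} describe open-loop solutions near such sets. To the best of our knowledge, the motion of the closed loop in the cost-free directions has not been determined for general terminal costs.

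We determine this motion in two settings. In both, it takes place on the time scale of the horizon $N$, with exponents that do not depend on the numerical values of the data.
\begin{enumerate}
\item[(i)] For stabilizable linear quadratic problems with a terminal cost strictly above a quadratic storage function, the slow poles are $\mu(1+s/N)+O(N^{-2})$, with $s$ a pole of a Pad\'e approximant of $e^{-s}$ (Theorem~\ref{thm:pade}). Some optimal feedback is then stabilizing for every large $N$ (Theorem~\ref{thm:stability}). For controllable systems, this covers the whole interior of the set of terminal costs for which the OCP is bounded below at all horizons (Theorem~\ref{thm:necessity}).
\item[(ii)] For smooth nonlinear problems with a compact, interior, nondegenerate manifold of linearly controllable optimal steady states, the closed loop approaches the manifold and then slides along a shortest geodesic, the remaining distance decaying as $e^{-k/N}$ (Theorem~\ref{thm:geodesic}). The terminal cost only selects the destination. Under a quadratic growth condition on the rotated terminal cost we obtain exponential stability, with matching upper and lower bounds on the rate.
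\end{enumerate}

The limiting objects have precedents. The minimum-energy gains of a chain of integrators are classical, and closed-loop polynomials that depend only on structural integers occur in continuous-time predictive control~\cite{Chen2003}. Our Riemannian metric is the analogue of the thermodynamic metric, whose geodesics describe optimal slow open-loop transitions~\cite{Salamon1983,Sivak2012}. What we prove is that these objects govern the MPC closed loop.

The obstacle in both settings is that the stabilizing effect is very small. The terminal cost need not be a control Lyapunov function, and the optimal cost decreases by an amount of order $N^{-2}$ per step. The usual shifted candidate solution produces an error of at least the same order, so that the first optimal input has to be analyzed directly.

Section~\ref{sec:problem} fixes the notation and Section~\ref{sec:preliminary} collects auxiliary facts. The linear quadratic case is solved in Section~\ref{sec:lq} and the nonlinear one in Section~\ref{sec:nl}. Section~\ref{sec:conclusions} concludes.

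\section{Problem Statement}
\label{sec:problem}

For a system with state $x\in\R^{n}$ and input $u\in\R^{n_u}$, consider the Receding-Horizon OCP (RHOCP)
\begin{subequations}
\label{eq:ocp}
\begin{align}
V_N(\hat x)=\min_{x,u}\ & \sum_{k=0}^{N-1}\ell(x_k,u_k)+V^\rf(x_N)\\
\mathrm{s.t.}\ & x_0=\hat x,\quad x_{k+1}=f(x_k,u_k),\quad (x_k,u_k)\in\mathcal H .
\end{align}
\end{subequations}
We write $z=(x,u)$. A trajectory is \emph{admissible} if $z_k\in\mathcal H$ at each step, and a \emph{prediction} is a global minimizer of~\eqref{eq:ocp}. A \emph{closed-loop trajectory} is obtained by applying, at every time, the first input of any prediction. Predictions need not be unique.

Given a steady-state cost $\ell_\rs$ and a function $\lambda$, the rotated stage cost is
\begin{align}
\label{eq:rotation}
\Lc(z):=\ell(z)-\ell_\rs+\lambda(f(z))-\lambda(x),
\end{align}
and we call $\lambda$ a storage function if $\Lc\geq0$ on $\mathcal H$. Replacing $(\ell,V^\rf)$ by $(\Lc,V^\rf-\lambda)$ changes the objective by a constant, hence it does not change the predictions.

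In the linear quadratic case we have $\mathcal H=\R^{n+n_u}$, $\ell_\rs=0$, and
\begin{align*}
f(z)=Ax+Bu,\qquad \ell(z)=z^\top Hz,\qquad V^\rf(x)=x^\top P^\rf x,
\end{align*}
where $H$ and $P^\rf$ are symmetric. With the notation and sign convention of~\cite{Zanon2025}, $\lambda(x)=x^\top\Lambda x$ gives $\Lc(z)=z^\top H_\Lambda z$, where
\begin{align*}
H_\Lambda=\begin{bmatrix}Q_\Lambda&S_\Lambda^\top\\ S_\Lambda&R_\Lambda\end{bmatrix}
:=H+\begin{bmatrix}A^\top\Lambda A-\Lambda&A^\top\Lambda B\\ B^\top\Lambda A&B^\top\Lambda B\end{bmatrix}.
\end{align*}

Our question is how the closed loop behaves for large $N$ if $\Lc\geq0$, but no rotation makes $\Lc$ positive definite in $x$ with respect to a single steady state.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $\ell^2$ and $\ell^\infty$ norms of sequences, and $\dagger$ is the pseudo-inverse. The letters $c,C$ denote positive constants which may change from line to line and do not depend on $N$ or on the trajectory.

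\section{Preliminary Results}
\label{sec:preliminary}

This section and the next concern the linear quadratic case, under the following assumption.

\begin{Assumption}
\label{ass:lq}
The pair $(A,B)$ is stabilizable, and there is a symmetric $\Lambda$ with $H_\Lambda\succeq0$ and $P^\rf\succ\Lambda$.
\end{Assumption}

The first lemma is essentially known~\cite{Willems1971,Stoorvogel1998,Ferrante2013}. We include a short proof of the form we need.

\begin{Lemma}
\label{lem:maximal}
Let Assumption~\ref{ass:lq} hold. There is a largest symmetric matrix $P$ with $H_P\succeq0$. With $K:=R_P^\dagger S_P$ and $G:=I-R_P^\dagger R_P$, it satisfies
\begin{align}
\label{eq:square}
z^\top H_Pz=(u+Kx)^\top R_P(u+Kx).
\end{align}
The uncontrollable eigenvalues of $(A-BK,BG)$ have modulus at most one.
\end{Lemma}
\begin{pf}
Square-summable trajectories exist from every $x_0$. If $H_{\Lambda'}\succeq0$, they satisfy $\sum z_k^\top Hz_k=x_0^\top\Lambda'x_0+\sum z_k^\top H_{\Lambda'}z_k$. The infimum of this sum is therefore a finite quadratic form $x_0^\top Px_0$, and $P\succeq\Lambda'$. The Bellman equation reads $\inf_u z^\top H_Pz=0$ for every $x$, which gives $H_P\succeq0$ and~\eqref{eq:square}.

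Let the columns of $Y$ be a basis of the range of $R_P$ with $Y^\top R_PY=I$. Every input can be written as
\begin{align}
\label{eq:input}
u=-Kx+Yw+Gv,\qquad\text{and then}\quad z^\top H_Pz=|w|^2 .
\end{align}
Suppose that $\psi\neq0$, $\psi^*(A-BK)=\mu\psi^*$, $\psi^*BG=0$ and $|\mu|>1$. From $\psi^*x_+=\mu\psi^*x+\psi^*BYw$ we obtain $|\psi^*x|^2\leq|\psi^*x_+|^2+C|w|^2$. Then $P'=P+C^{-1}\operatorname{Re}(\psi\psi^*)$ satisfies $H_{P'}\succeq0$, which contradicts maximality. $\hfill\qed$
\end{pf}

Let $\mathcal R$ be the reachable subspace of $(A-BK,BG)$, and let $T$ have orthonormal rows and kernel $\mathcal R$. The variable $y=Tx$ obeys
\begin{align}
\label{eq:reduced}
y_+=\hat Ay+\hat Bw,\qquad \hat AT=T(A-BK),\quad \hat B=TBY .
\end{align}
The pair $(\hat A,\hat B)$ is stabilizable, and the spectrum of $\hat A$ lies in the closed unit disc.

\begin{Definition}[Critical Blocks]
The critical blocks $(\mu_i,m_i)$ are the Jordan blocks of $\hat A$ with eigenvalue $|\mu_i|=1$, where $m_i$ is the size of the block.
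\end{Definition}

The critical blocks describe the cost-free motions which do not decay and which the free input $v$ cannot influence. They do not depend on $P^\rf$. The strictly pre-dissipative case of~\cite{Zanon2025} is the one with $BG=0$ and no critical blocks.

\begin{Lemma}
\label{lem:reduction}
Let Assumption~\ref{ass:lq} hold. There are a symmetric $\hat\Pi$ and $c>0$ such that the following holds for all $N>n$. The trajectories of~\eqref{eq:reduced} with $y_0=0$ satisfy
\begin{align}
\label{eq:coercive}
\|w\|^2+y_N^\top\hat\Pi y_N\geq c\,(\|w\|^2+|y_N|^2).
\end{align}
For every $y_0$, the left-hand side has a unique minimizer, whose first entry we write as $w_0=-\hat K_Ny_0$. The optimal first inputs of RHOCP~\eqref{eq:ocp} are exactly
\begin{align}
\label{eq:feedback}
u=-(K+Y\hat K_NT)x+Gv,\qquad v\text{ arbitrary}.
\end{align}
\end{Lemma}
\begin{pf}
Set $\Pi=P^\rf-P$. For $x_0=0$, rotating the objective with $P$ and with $\Lambda$ gives
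\begin{align*}
\|w\|^2+x_N^\top\Pi x_N=\sum_{k<N} z_k^\top H_\Lambda z_k+x_N^\top(P^\rf-\Lambda)x_N\geq c|x_N|^2 .
\end{align*}
The left-hand side is also at least $\|w\|^2-C|x_N|^2$, hence it is at least $c(\|w\|^2+|x_N|^2)$ for a smaller $c$. Taking $w=0$ shows that $\Pi$ is positive definite on $\mathcal R$. We can thus define $y^\top\hat\Pi y:=\min\{x^\top\Pi x: Tx=y\}$.

For any $x_0$, $w$ and $v_0$, the inputs $v_1,\dots,v_{N-1}$ can place $x_N$ anywhere in $\{x:Tx=y_N\}$, at no cost. Minimizing over them leaves the objective $\|w\|^2+y_N^\top\hat\Pi y_N$, which inherits~\eqref{eq:coercive} and is therefore strictly convex in $w$. $\hfill\qed$
\end{pf}

We introduce next the monic polynomials
\begin{align}
\label{eq:q}
q_m(s):=\sum_{j=0}^m\frac{(2m-1-j)!}{(m-1)!}\binom mj s^j .
\end{align}
Up to a constant, $q_m$ is the denominator of the Pad\'e approximant of $e^{-s}$ with numerator degree $m-1$ and denominator degree $m$. For instance,
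\begin{align*}
q_1=s+1,\qquad q_2=s^2+4s+6,\qquad q_3=s^3+9s^2+36s+60 .
\end{align*}
Let $J_m$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere, let $e_m$ be the last unit vector, and set
\begin{align*}
M_m:=\int_0^1e^{-J_mt}e_me_m^\top e^{-J_m^\top t}\,\mathrm dt\succ0,\qquad F_m:=J_m-e_me_m^\top M_m^{-1}.
\end{align*}
The next proof combines the classical integration-by-parts identity behind Pad\'e approximation with Kleinman's Lyapunov argument.

\begin{Lemma}
\label{lem:pade}
The characteristic polynomial of $F_m$ is $q_m$. Its zeros are simple and have negative real part.
\end{Lemma}
\begin{pf}
The input $\omega(t)=-e_m^\top e^{-J_m^\top t}M_m^{-1}\chi(0)$ steers $\dot\chi=J_m\chi+e_m\omega$ to $\chi(1)=0$. The first component $\phi$ of $\chi$ is then a polynomial of degree less than $2m$ with an $m$-fold zero at $t=1$. The same is true of $\theta(t)=t^{m-1}(1-t)^m$. Hence $\sum_{j=0}^{2m-1}(-1)^j\phi^{(j)}\theta^{(2m-1-j)}$ has zero derivative and vanishes at $t=1$. Evaluating it at $t=0$ yields
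\begin{align*}
\sum_{j=0}^m(2m-1-j)!\binom mj\phi^{(j)}(0)=0 .
\end{align*}
Here $\chi(0)=(\phi(0),\dots,\phi^{(m-1)}(0))$ is arbitrary and $\phi^{(m)}(0)=e_m^\top F_m\chi(0)$. Thus $F_m$ is the companion matrix of $q_m$.

The pair $(F_m,e_m)$ is controllable and
\begin{align*}
F_mM_m+M_mF_m^\top=-e_me_m^\top-e^{-J_m}e_me_m^\top e^{-J_m^\top},
\end{align*}
so that $F_m$ is Hurwitz. Finally, comparing coefficients gives $sq_m''-(s+2m-1)q_m'+mq_m=0$. A double zero at $s\neq0$ would therefore force $q_m\equiv0$. $\hfill\qed$
\end{pf}

\section{Main Results for the Linear Quadratic Case}
\label{sec:lq}

We first locate the eigenvalues of $\hat A_N:=\hat A-\hat B\hat K_N$, which are common to all optimal linear feedbacks. We then deduce stability and discuss the necessity of Assumption~\ref{ass:lq}.

\subsection{Location of the Closed-Loop Poles}

\begin{Theorem}
\label{thm:pade}
Suppose that Assumption~\ref{ass:lq} holds. As $N\to\infty$, each critical block $(\mu_i,m_i)$ contributes to $\hat A_N$ the $m_i$ eigenvalues
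\begin{align}
\label{eq:poles}
\mu_i\Big(1+\frac sN\Big)+O(N^{-2}),\qquad q_{m_i}(s)=0 .
\end{align}
The remaining eigenvalues of $\hat A_N$ converge to the eigenvalues of $\hat A$ in the open unit disc.
\end{Theorem}
\begin{pf}
We extend the reduced problem to complex variables. This preserves~\eqref{eq:coercive} and $\hat K_N$, and allows complex changes of coordinates.

\emph{Step 1: coordinates and scaling.} Split $y=(y^\rc,y^\rs)$ so that $\hat A=\operatorname{diag}(A_\rc,A_\rs)$, with $|A_\rs^k|\leq C\rho^k$ for some $\rho\in(0,1)$, and
\begin{align*}
A_\rc=Ue^{J},\qquad U=\operatorname{diag}(\mu_iI_{m_i}),\qquad J=\operatorname{diag}(J_{m_i}).
\end{align*}
Split $\hat B$ into $B_\rc$ and $B_\rs$ accordingly. Stabilizability makes $(A_\rc,B_\rc)$ controllable. Hence, if $b_i$ is the last row of the $i$-th block of $B_\rc$, the rows $b_i$ belonging to one eigenvalue are linearly independent.

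If $\mu_i=\mu_j$ and $m_i\geq m_j$, we may subtract from the coordinates of block $j$ a multiple of the last $m_j$ coordinates of block $i$. This leaves $A_\rc$ unchanged and subtracts the same multiple of $b_i$ from $b_j$. We may also rescale each block. By the Gram--Schmidt procedure, starting from the longest block, we can therefore assume that the $b_i$ belonging to one eigenvalue are orthonormal.

Let $D_N$ be block diagonal with blocks $\operatorname{diag}(N^{m_i-1},\dots,N,1)$. Let $B_0$ be obtained from $B_\rc$ by setting all rows except the $b_i$ to zero. Then $D_N^{-1}A_\rc D_N=Ue^{J/N}$ and, uniformly in $0\leq k\leq N$,
\begin{align}
\label{eq:Xi}
\Xi_k:=D_N^{-1}A_\rc^{-k}B_\rc=U^{-k}e^{-Jk/N}B_0+O(N^{-1}).
\end{align}
It follows that
\begin{align}
\label{eq:gram}
\Gamma_N:=\frac1N\sum_{k=1}^N\Xi_k\Xi_k^*=M+O(N^{-1}),\qquad M:=\operatorname{diag}(M_{m_i}).
\end{align}
Indeed, the blocks with $\mu_i=\mu_j$ are Riemann sums. The others contain the factor $(\bar\mu_i\mu_j)^k$, which has bounded partial sums, and are $O(N^{-1})$ by summation by parts.

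Let $\mathcal Cw:=\sum_{k<N}A_\rc^{N-1-k}B_\rc w_k$. For large $N$, every sequence $e=\mathcal C^*\psi$ satisfies
\begin{align}
\label{eq:flat}
|\psi|\leq C\|e\|_\infty,\qquad N\|e\|_\infty^2\leq C\|e\|^2 .
\end{align}
The first bound holds because, by controllability, the last $n$ entries of $e$ determine $\psi$. For the second, write $e_k=\Xi_{k+1}^*\eta$ with $\eta=D_N(A_\rc^*)^N\psi$, and use~\eqref{eq:Xi} and~\eqref{eq:gram}.

\emph{Step 2: the terminal cost acts as a terminal constraint.} Fix $y_0$ and set
\begin{align*}
\chi:=D_N^{-1}y_0^\rc,\qquad \delta:=|\chi|/N+\rho^N|y_0^\rs| .
\end{align*}
The input $w^\circ_k=-N^{-1}\Xi_{k+1}^*\Gamma_N^{-1}\chi$ steers $y^\rc$ to zero at time $N$. It has the form $w^\circ=\mathcal C^*\psi^\circ$ and satisfies $\|w^\circ\|_\infty\leq C\delta$. By~\eqref{eq:flat} and stability of $A_\rs$, its terminal state $y^\circ_N$ satisfies $|\psi^\circ|+|y_N^\circ|\leq C\delta$.

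Let $w$ be the optimal input and $y_N$ its terminal state. Put $\tilde w=w-w^\circ$ and $\tilde y=y_N-y_N^\circ$. Stationarity in the direction $\tilde w$ gives
\begin{align*}
\|\tilde w\|^2+\tilde y^*\hat\Pi\tilde y=-(\tilde y^\rc)^*\psi^\circ-\tilde y^*\hat\Pi y_N^\circ\leq C\delta|\tilde y| .
\end{align*}
By~\eqref{eq:coercive} we have $|\tilde y|\leq C\delta$, and so $|y_N|\leq C\delta$.

Stationarity also gives $w_k=-\hat B^*(\hat A^*)^{N-1-k}\hat\Pi y_N$. Therefore $\tilde w=e+r$, where $e=\mathcal C^*\psi$ for some $\psi$ and $|r_k|\leq C\delta\rho^{N-k}$. As the powers of $A_\rc$ grow polynomially, $|\mathcal Ce|=|\tilde y^\rc-\mathcal Cr|\leq C\delta$. Now~\eqref{eq:flat} yields
\begin{align*}
N\|e\|_\infty^2\leq C\|e\|^2=C\psi^*\mathcal Ce\leq C\delta\|e\|_\infty .
\end{align*}
Thus $|\tilde w_0|\leq C\delta/N$, that is,
\begin{align}
\label{eq:w0}
w_0=-N^{-1}B_0^*UM^{-1}\chi+O(N^{-2})(|\chi|+|y_0^\rs|).
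\end{align}

\emph{Step 3: the spectrum.} By~\eqref{eq:w0}, in the coordinates $(\chi,y^\rs)$ the matrix $\hat A_N$ equals
\begin{align*}
\begin{bmatrix}U&0\\0&A_\rs\end{bmatrix}
+\frac1N\begin{bmatrix}UJ-B_0B_0^*UM^{-1}&0\\-B_\rs B_0^*UM^{-1}&0\end{bmatrix}+O(N^{-2}).
\end{align*}
Group the coordinates of $\chi$ by eigenvalue. The leading term then has diagonal blocks $\mu I$ and $A_\rs$, with disjoint spectra. If such a matrix is perturbed by a small $\mathcal E$, the result is similar to a block diagonal matrix whose blocks are the perturbed diagonal blocks up to $O(|\mathcal E|^2)$~\cite[Ch.~V]{Stewart1990}. By orthonormality of the $b_i$, the block belonging to $\mu$ is
\begin{align*}
\mu\Big(I+\frac1N\operatorname{diag}(F_{m_i}:\mu_i=\mu)\Big)+O(N^{-2}),
\end{align*}
and the last block is $A_\rs+O(N^{-2})$. By Lemma~\ref{lem:pade} each $F_{m_i}$ is diagonalizable, so that a perturbation of order $N^{-1}$ moves the eigenvalues of their direct sum by $O(N^{-1})$. This proves~\eqref{eq:poles}. $\hfill\qed$
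\end{pf}

\subsection{Exponential Stability}

Let $r_m:=-\max\{\operatorname{Re}s:q_m(s)=0\}$, which is positive by Lemma~\ref{lem:pade}. We have $r_1=1$, $r_2=2$ and $r_3\approx2.68$.

\begin{Theorem}
\label{thm:stability}
Suppose that Assumption~\ref{ass:lq} holds. For all sufficiently large $N$:
\begin{enumerate}
\item[(i)] some optimal linear feedback is exponentially stabilizing;
\item[(ii)] all optimal feedbacks are stabilizing if and only if $BG=0$;
\item[(iii)] if there is a critical block, the smallest spectral radius attained by an optimal linear feedback is $1-N^{-1}\min_ir_{m_i}+O(N^{-2})$.
\end{enumerate}
\end{Theorem}
\begin{pf}
The optimal linear feedbacks are given by~\eqref{eq:feedback} with $v=-Lx$. The closed-loop matrix leaves $\mathcal R$ invariant and induces $\hat A_N$ on the quotient. By Theorem~\ref{thm:pade}, $\hat A_N$ is Schur stable for large $N$, and it has the spectral radius in (iii) if there is a critical block. On $\mathcal R$ the closed-loop matrix acts as $A-BK-BGL$, whose spectrum can be assigned arbitrarily. This proves (i) and (iii). If $BG\neq0$, then $\mathcal R\neq\{0\}$ and an unstable eigenvalue can be assigned. If $BG=0$, then $\mathcal R=\{0\}$ and $v$ has no effect. $\hfill\qed$
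\end{pf}

Assumption~\ref{ass:lq} asks for little more than a well-posed controller, as the required supply construction of~\cite{Willems1971} shows.

\begin{Theorem}
\label{thm:necessity}
Let $(A,B)$ be controllable, and let $\mathcal P$ be the set of matrices $P^\rf$ for which RHOCP~\eqref{eq:ocp} is bounded below for every $N$ and $\hat x$. Then Assumption~\ref{ass:lq} holds if and only if $P^\rf$ lies in the interior of $\mathcal P$.
\end{Theorem}
\begin{pf}
It suffices to show that $P^\rf\in\mathcal P$ if and only if $P^\rf\succeq\Lambda$ for some $\Lambda$ with $H_\Lambda\succeq0$. Sufficiency follows by rotation. Conversely, let $P^\rf\in\mathcal P$. The objective is then a nonnegative quadratic form on the vector space of trajectories of arbitrary length starting at zero, aligned at their final time. Its infimum over those ending at $x$ is a nonnegative quadratic form, which we write as $x^\top(P^\rf-\Lambda)x$. Appending one step to a trajectory shows that $-x_+^\top\Lambda x_+\leq-x^\top\Lambda x+z^\top Hz$, i.e., $H_\Lambda\succeq0$. $\hfill\qed$
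\end{pf}

\begin{Example}
For $x_+=x+u$ and $\ell=u^2$, the closed-loop pole is $1-P^\rf/(1+NP^\rf)$. It equals $1-1/N+O(N^{-2})$ for every $P^\rf>0$, while the boundary point $P^\rf=0$ of $\mathcal P$ does not stabilize.

Consider next any controllable system in which $A$ has one Jordan block of size two at $1$ and two simple eigenvalues $e^{\pm\mathrm i\omega}$, as in the sampled in-plane rendezvous problem. Let $\ell=u^\top Ru$ with $R\succ0$, so that $P=0$ and $\hat A=A$. For all $B$, $R$ and $P^\rf\succ0$, the closed-loop poles are $1+(-2\pm\mathrm i\sqrt2)/N$ and $e^{\pm\mathrm i\omega}(1-1/N)$, up to $O(N^{-2})$.
\end{Example}

\section{Main Results for the Nonlinear Case}
\label{sec:nl}

We now consider problems whose optimal steady state is not unique. We will show that the zero $s=-1$ of $q_1$ governs the closed loop along the entire set of optimal steady states.

\begin{Assumption}
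\label{ass:nl}
The set $\mathcal H$ is compact and $f,\ell$ are $C^\infty$. There are a compact connected $C^\infty$ submanifold $\M\subset\R^n$, of positive dimension and without boundary, and $C^\infty$ maps $\bar u:\M\to\R^{n_u}$ and $\lambda:\R^n\to\R$, such that:
\begin{enumerate}
\item[(i)] the set $\Z:=\{(\xi,\bar u(\xi)):\xi\in\M\}$ lies in the interior of $\mathcal H$ and consists of steady states with cost $\ell_\rs$;
\item[(ii)] the linearization $(A(\xi),B(\xi))$ of $f$ is controllable at each point of $\Z$;
\item[(iii)] the rotated cost~\eqref{eq:rotation} satisfies $\Lc(z)\geq c\dist(z,\Z)^2$ on $\mathcal H$;
\item[(iv)] $V^\rf:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous, and finite at some state reachable from $\M$ by an admissible trajectory.
\end{enumerate}
\end{Assumption}

Item (iv) allows for terminal constraints as well as for $V^\rf=0$. For exact convergence we will also use the counterpart of $P^\rf\succ\Lambda$.

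\begin{Assumption}
\label{ass:terminal}
There is $x_\rs\in\M$ such that $V^\rf(x_\rs)=\lambda(x_\rs)$ and $V^\rf(x)-\lambda(x)\geq c|x-x_\rs|^2$ on $f(\mathcal H)$.
\end{Assumption}

From now on, costs are rotated costs. Let $\V_j$ be the optimal value for horizon $j\geq1$, stage cost $\Lc$ and terminal cost $\Phi:=V^\rf-\lambda$. The function $\Phi$ is bounded below on $f(\mathcal H)$, and $\V_j$ is attained whenever it is finite. By adding a constant to $V^\rf$ we arrange that
\begin{align}
\label{eq:normalization}
\inf\{\V_j(\xi):j\geq1,\ \xi\in\M\}=0 .
\end{align}
Under Assumption~\ref{ass:terminal} this already holds. We write $\Lc_k=\Lc(z_k)$ and note that $|x_{k+1}-x_k|\leq C\sqrt{\Lc_k}$ by (iii).

\subsection{The Metric on the Optimal Steady States}

Fix $\xi\in\M$ and consider the linear quadratic problem with matrices $A(\xi)$, $B(\xi)$ and $H(\xi):=\frac12\nabla^2\Lc(\xi,\bar u(\xi))\succeq0$. By (iii), the kernel of $H(\xi)$ is the tangent space of $\Z$, which consists of steady states of the linearization. Factoring it out leaves a controllable problem with positive definite cost. The stabilizing Riccati solution of that problem is positive definite and, by the implicit function theorem, smooth in $\xi$.

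Lifting this solution gives a smooth $P(\xi)\succeq0$ with kernel $T_\xi\M$, which satisfies~\eqref{eq:square} with $R_P\succ0$. The matrix $A-BK$ is the identity on $T_\xi\M$. On a complementary invariant subspace $\mathcal N_\xi$, which is smooth in $\xi$, it is a strict contraction for the norm defined by $P(\xi)$.

By the tubular neighborhood theorem, every $z$ near $\Z$ has a unique representation
\begin{align*}
x=\xi+y,\qquad u=\bar u(\xi)-K(\xi)y+R_P(\xi)^{-1/2}w,
\end{align*}
with $\xi\in\M$, and with $y\in\mathcal N_\xi$ and $w$ small. We cover $\M$ by finitely many charts with uniform bounds on all derivatives that we use. In each of them we express $y$ in a frame of $\mathcal N_\xi$ which is orthonormal for $P(\xi)$. The quantities $|y|$, $|w|$ and $a:=|(y,w)|$ then do not depend on the chart, and $a^2\leq C\Lc$.

In the coordinates $(\xi,y,w)$, Taylor expansion and~\eqref{eq:square} give
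\begin{subequations}
\label{eq:nf}
\begin{align}
\xi_+&=\xi+B_\rc(\xi)w+O_2,\\
y_+&=A_\rs(\xi)y+B_\rs(\xi)w+O_2,\\
\tilde\Lc&:=\Lc+|y_+|^2-|y|^2=|w|^2+O_3 .
\end{align}
\end{subequations}
Here $O_j$ denotes a smooth function vanishing to order $j$ on $\{a=0\}$. Moreover, $|A_\rs(\xi)|\leq\rho<1$, and $B_\rc(\xi)$ is onto by controllability.

\begin{Definition}[Metric]
We equip $\M$ with the Riemannian metric $|\nu|_\xi:=\min\{|w|:B_\rc(\xi)w=\nu\}$ and denote its distance by $d_\M$.
\end{Definition}

This metric does not depend on $V^\rf$. The distance $d_\M$ is equivalent to the Euclidean one, and in a chart $d_\M(\xi,\xi+\nu)=|\nu|_\xi+O(|\nu|^2)$.

\begin{Lemma}
\label{lem:steering}
Let Assumption~\ref{ass:nl} hold.
\begin{enumerate}
\item[(i)] There is $\delta_0>0$ with the following property. Take a trajectory of length $n$ or $n+1$ which stays within $\delta_0$ of a point of $\Z$, and move its initial and final states by at most $\eta\leq\delta_0$. The new endpoints are joined by an admissible trajectory of the same length, within $C\eta$ of the original one.
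\item[(ii)] As $j\to\infty$, any $\xi,\xi'\in\M$ can be joined in $j$ admissible steps at cost at most $(1+o(1))d_\M(\xi,\xi')^2/j$, uniformly in $\xi,\xi'$.
\end{enumerate}
\end{Lemma}
\begin{pf}
By controllability, the map from the initial state and the inputs to the two endpoints is a submersion at each constant trajectory in $\Z$. The implicit function theorem and compactness give (i). Applied to a constant trajectory, (i) shows that two states within $\eta$ of a point of $\M$ can be joined at cost at most $C\eta^2$.

For (ii), set $h=d_\M(\xi,\xi')/(j-n)$ and place points $\gamma_0,\dots,\gamma_{j-n}$ at spacing $h$ on a shortest geodesic from $\xi$ to $\xi'$. Fix $C_0$ with $(1-\rho)C_0>\sup|B_\rs|$. Suppose that $\xi_k=\gamma_k$ and $|y_k|\leq C_0h$. Since $B_\rc$ is onto, the implicit function theorem gives $w_k$ with $\xi_{k+1}=\gamma_{k+1}$ and $|w_k|=h+O(h^2)$. By~\eqref{eq:nf}, $|y_{k+1}|\leq C_0h$ for large $j$, so that we can iterate. As $y_0=0$, these steps cost at most $\sum\tilde\Lc_k\leq(j-n)(h^2+Ch^3)$. By (i), $n$ further steps reach $\xi'$ at cost $O(h^2)$. $\hfill\qed$
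\end{pf}

\subsection{The Target Set}

The destination of the closed loop is determined by an OCP in backward time.

\begin{Definition}[Target Set]
A leaving arc is a minimizer of $\sum_{k<0}\Lc_k+\Phi(x_0)$ over all admissible trajectories $(z_k)_{k<0}$, with $x_0=f(z_{-1})$ free. The target set $\Sc$ consists of the limits $\lim_{k\to-\infty}x_k$ of leaving arcs. We set $d(\xi):=d_\M(\xi,\Sc)$. A shortest path to $\Sc$ is a curve $\gamma:[0,1]\to\M$ with constant speed $d(\gamma(0))$ and $\gamma(1)\in\Sc$.
\end{Definition}

\begin{Lemma}
\label{lem:target}
Let Assumption~\ref{ass:nl} hold. Then $\Sc$ is a nonempty compact subset of $\M$, and there is $\varrho\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] $\V_j(x)\geq-C\varrho^{2j}$ for all $x$ and $j$;
\item[(ii)] $\V_j(\xi)\leq C\varrho^{2j}$ for all $\xi\in\Sc$ and all large $j$;
\item[(iii)] if $j_\nu\to\infty$, $\xi_\nu\in\M$ and $j_\nu\V_{j_\nu}(\xi_\nu)\to0$, then $d(\xi_\nu)\to0$.
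\end{enumerate}
If Assumption~\ref{ass:terminal} holds as well, then $\Sc=\{x_\rs\}$ and
\begin{align}
\label{eq:target_exact}
\V_j\geq0,\qquad \V_j(x_\rs)=0,\qquad d(\xi)^2\leq Cj\,\V_j(\xi)\quad\text{on }\M .
\end{align}
\end{Lemma}
\begin{pf}
For an admissible trajectory of length $j$ and finite cost, let $t_k=-\sum_{i\geq k}\Lc_i-\Phi(x_j)$, so that $t_k\leq C$. We claim that $t_k\leq C\Lc_k$ for $k<j$. If $\dist(x_k,\M)>\delta_0$, this holds because $\Lc_k\geq c\delta_0^2$. Otherwise, $x_k$ can be reached from $\M$ at cost $C\Lc_k$, and the claim follows from~\eqref{eq:normalization}. Since $\Lc_k=t_{k+1}-t_k$, we get $t_k\leq\varrho^2t_{k+1}$ with $\varrho^2=C/(1+C)$. This proves (i). In particular, a trajectory with total cost $\eta$ satisfies
\begin{align}
\label{eq:head}
\sum_{i<k}\Lc_i\leq\eta+C\varrho^{2(j-k)} .
\end{align}

By (i), every trajectory $(z_k)_{k<0}$ has nonnegative total cost. Take trajectories from $\M$ with total costs tending to zero. We can assume that their lengths tend to infinity, by letting them wait at the initial state. Align them at their final time. By compactness and lower semicontinuity, a subsequence converges pointwise to a trajectory $(z_k)_{k<0}$ with total cost at most zero. Hence leaving arcs exist and have cost zero.

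By (i) again, every leaving arc satisfies $\Lc_{-k}\leq C\varrho^{2k}$. It thus has a limit $\xi\in\M$, and $|x_{-k}-\xi|\leq C\varrho^k$. Joining $\xi$ to $x_{n-j}$ in $n$ steps and then following the arc proves (ii).

Next, take a trajectory from $\M$ with length $j$ and total cost $\eta\geq0$. The indices for which the second term in~\eqref{eq:head} is at most $\eta$ form an initial segment with cost at most $2\eta$. For the later ones, $\Lc_i\leq C\varrho^{2(j-i)}$. The Cauchy--Schwarz inequality on the initial segment gives
\begin{align*}
|x_k-x_0|\leq C\big(\sqrt{j\eta}+\varrho^{j-k}\big).
\end{align*}
Apply this to the predictions in (iii), along a subsequence with $\xi_\nu\to\xi$. The limit procedure above produces a leaving arc with $|x_{-k}-\xi|\leq C\varrho^k$, so that $\xi\in\Sc$. This proves (iii) and, in view of (ii), that $\Sc$ is closed.

Under Assumption~\ref{ass:terminal} all costs are nonnegative, and the only leaving arc rests at $x_\rs$. The last bound in~\eqref{eq:target_exact} follows from $|\xi-x_\rs|\leq C\sum_k\sqrt{\Lc_k}+C\sqrt{\Phi(x_j)}$ and the Cauchy--Schwarz inequality. $\hfill\qed$
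\end{pf}

\subsection{One Step of the Closed Loop}

Consider a state $x=x_0$, with coordinates $(\xi_0,y_0)$, in the tube $\mathcal T_\delta:=\{|y|\leq\delta\}$. Let $(z_k)$ be any prediction from $x$, and write $d=d(\xi_0)$ and $l_k=d_\M(\xi_k,\xi_{k+1})$. In order to obtain absolute and relative error bounds at once, we use a scale $\sigma=\sigma(x)$ chosen in either of two ways:
\begin{align*}
\sigma=1\quad\text{in general},\qquad\text{or}\qquad\sigma=d\quad\text{if Assumption~\ref{ass:terminal} holds}.
\end{align*}
In both cases $d\leq C\sigma$ and $\sigma\leq C$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in $x$ and in the prediction.

\begin{Lemma}
\label{lem:coarse}
Let Assumption~\ref{ass:nl} hold. There are $\delta>0$, $\rho_1<1$ and $C_1>0$ such that, for large $N$, RHOCP~\eqref{eq:ocp} has a finite value on $\mathcal T_\delta$ and every prediction from $\mathcal T_\delta$ satisfies
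\begin{align}
\label{eq:coarse}
|y_1|\leq\rho_1|y_0|+C_1\sigma/N,\qquad l_0\leq C(|y_0|+\sigma/N).
\end{align}
\end{Lemma}
\begin{pf}
Let $\tau=N-\lceil\sqrt N\rceil$. One can steer $x$ to $\xi_0$ in $n$ steps, move to a nearest point of $\Sc$ by time $\tau$, and continue optimally. Lemmas~\ref{lem:steering} and~\ref{lem:target} give
\begin{align}
\label{eq:upper}
\V_N(x)\leq C|y_0|^2+d^2/N+o(\sigma^2/N).
\end{align}
By Lemma~\ref{lem:target}(i), or by~\eqref{eq:target_exact} if $\sigma=d$, the prediction satisfies
\begin{align}
\label{eq:energy}
\sum_{k<\tau}\Lc_k\leq\V_N(x)+o(\sigma^2/N)\leq E:=C(|y_0|^2+\sigma^2/N).
\end{align}
If $E=0$ the state does not move, so we assume $E>0$. For small $\delta$ and large $N$, $E$ is as small as we wish, and all $z_k$ with $k<\tau$ are close to $\Z$.

Let $N_1=\lfloor\min\{N/2,\theta/E\}\rfloor$. Up to time $N_1$ the state moves by at most $C\sqrt{N_1E}\leq C\sqrt\theta$. We fix $\theta>0$ so small that this part of the prediction lies well inside one chart, and we work in that chart. We write $\tilde f$ for the dynamics in~\eqref{eq:nf}.

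This part minimizes $\sum_{k<N_1}\tilde\Lc_k$ between its endpoints, and the constraint $z_k\in\mathcal H$ is inactive. Over any $n$ consecutive steps, the linearized dynamics $(A_k,B_k)$ are close to a constant controllable pair. Hence there are Lagrange multipliers $p_k$ such that
\begin{align}
\label{eq:kkt}
\nabla h_k(z_k)=(p_k,0),\qquad h_k:=\tilde\Lc+p_{k+1}^\top\tilde f,\qquad 0\leq k<N_1,
\end{align}
where the state component of the equation for $k=0$ defines $p_0$.

Equation~\eqref{eq:kkt} implies $p_k=A_k^\top p_{k+1}+O(a_k)$ and $B_k^\top p_{k+1}=O(a_k)$. By controllability, $|p_k|,\dots,|p_{k+n}|$ are then bounded by $C(a_k+\dots+a_{k+n-1})$. Setting $b_k=a_k+|p_{k+1}|$, we obtain
\begin{align}
\label{eq:b}
\sum_{k<N_1}b_k^2\leq CE .
\end{align}
Split $p_k=(\alpha_k,\beta_k)$ according to $(\xi,y)$. By~\eqref{eq:nf}, Equation~\eqref{eq:kkt} reads
\begin{subequations}
\label{eq:adjoint}
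\begin{align}
\alpha_k&=\alpha_{k+1}+O(b_k^2),\\
\beta_k&=A_\rs(\xi_k)^\top\beta_{k+1}+O(b_k^2),\\
2w_k&=-B_\rc(\xi_k)^\top\alpha_{k+1}-B_\rs(\xi_k)^\top\beta_{k+1}+O(b_k^2).
\end{align}
\end{subequations}
By~\eqref{eq:b}, some $|\alpha_k|$ is at most $C\sqrt{E/N_1}$, and the total variation of $\alpha$ is at most $CE$. Moreover, $|\beta_k|\leq C\rho^{N_1-k}\sqrt E+CE$. Since $\sqrt{E/N_1}\leq C(E+\sqrt{E/N})$, we conclude that, for $k\leq N_1/2$,
\begin{align}
\label{eq:pw}
|p_k|+|p_{k+1}|+|w_k|\leq C\big(E+\sqrt{E/N}\big)\leq C\Big(|y_0|^2+\frac{|y_0|}{\sqrt N}+\frac\sigma N\Big).
\end{align}
Inserting the bound for $k=0$ in~\eqref{eq:nf} gives~\eqref{eq:coarse} with $\rho_1=(1+\rho)/2$, provided $\delta$ is small and $N$ is large. $\hfill\qed$
\end{pf}

We fix this $\delta$, set $\rho_2=(1+\rho_1)/2$ and $\kappa=C_1/(\rho_2-\rho_1)$, and define the \emph{slow region} as the set of $x\in\mathcal T_\delta$ with $|y|\leq\kappa\sigma(x)/N$. In this region we can identify the leading terms.

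\begin{Lemma}
\label{lem:fine}
Let Assumption~\ref{ass:nl} hold and define $W(x):=N(\V_N(x)-|y|^2)$. Every prediction from a state $x$ in the slow region satisfies
\begin{align}
W(x)&=d^2+o(\sigma^2),\label{eq:value}\\
l_0&=d/N+o(\sigma/N),\label{eq:speed}\\
W(x_1)&\leq W(x)-2d^2/N+o(\sigma^2/N).\label{eq:decrease}
\end{align}
\end{Lemma}
\begin{pf}
If $\sigma=0$ the prediction rests at $x_\rs$, so we assume $\sigma>0$. We keep the notation of the previous proof. Now $E\leq C\sigma^2/N$ and $N_1\geq cN$.

\emph{Step 1: the predicted velocity varies slowly.} For $k\leq N_1/2$, \eqref{eq:pw} and~\eqref{eq:nf} give $|y_{k+1}|\leq\rho|y_k|+C\sigma/N$, and hence $b_k\leq C\sigma/N$. We use this bound in~\eqref{eq:adjoint}. For $k\leq N_1/4+1$ we get $|\beta_k|\leq C\sigma/N^2$ and $|\alpha_k-\alpha_0|\leq Ck\sigma/N^2$, while $|\xi_k-\xi_0|\leq Ck/N$. With
\begin{align*}
\bar w:=-\tfrac12B_\rc(\xi_0)^\top\alpha_0
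\end{align*}
it follows that, for $k\leq N_1/4$,
\begin{align}
\label{eq:velocity}
|w_k-\bar w|+|\xi_{k+1}-\xi_k-B_\rc(\xi_0)\bar w|+\big|\,l_k-|\bar w|\,\big|\leq C(k+1)\frac{\sigma}{N^2}.
\end{align}
For the last term we used $|B_\rc(\xi_0)\bar w|_{\xi_0}=|\bar w|$, which holds because $\bar w$ is orthogonal to the kernel of $B_\rc(\xi_0)$.

\emph{Step 2: value and speed.} By~\eqref{eq:energy}, there is $t$ with $\tau-\lceil\sqrt N\rceil\leq t<\tau$ and $|y_t|^2\leq CE/\sqrt N$. By~\eqref{eq:nf}, $l_k\leq|w_k|+Ca_k^2$, and so $l_k^2\leq\tilde\Lc_k+Ca_k^3$. As $\sum_{k<t}a_k^3\leq CE^{3/2}$, summation and~\eqref{eq:energy} give
\begin{align}
\label{eq:lower}
\sum_{k<t}l_k^2\leq\V_N(x)+o(\sigma^2/N).
\end{align}
Joining $\xi_t$ to $x_t$ and then following the prediction shows that $\V_j(\xi_t)\leq C\sigma^2/N$ for $j=n+N-t$, which is of order $\sqrt N$. By Lemma~\ref{lem:target}(iii), or by~\eqref{eq:target_exact} if $\sigma=d$, we get $d(\xi_t)=o(\sigma)$. Thus $\sum_{k<t}l_k\geq d-o(\sigma)$. Expanding the square and using~\eqref{eq:lower} and~\eqref{eq:upper}, we find
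\begin{align*}
0\leq\sum_{k<t}\Big(l_k-\frac dN\Big)^2\leq\V_N(x)-\frac{d^2}N+o\Big(\frac{\sigma^2}N\Big)\leq\omega_N\frac{\sigma^2}N
\end{align*}
for some sequence $\omega_N\to0$ with $\omega_N\geq1/N$. Since $N|y_0|^2=O(\sigma^2/N)$, this proves~\eqref{eq:value}. It also shows that some $k\leq\sqrt{\omega_N}\,N$ satisfies $|l_k-d/N|\leq\omega_N^{1/4}\sigma/N$. Using~\eqref{eq:velocity} for this $k$ gives
\begin{align}
\label{eq:wbar}
|\bar w|=d/N+o(\sigma/N),
\end{align}
and using it for $k=0$ gives~\eqref{eq:speed}.

\emph{Step 3: decrease.} We construct a trajectory of length $N$ from $x_0'=x_1$ which moves slightly more slowly than the prediction until the two merge, without any shift in time. Let $N_2=\lceil N^{1/3}\rceil$ and apply $w_k'=w_k-\bar w/N_2$ for $k<N_2$. By induction, \eqref{eq:nf} gives $a'_k\leq C\sigma/N$ and $|\xi_k'-\xi_0|\leq C(k+1)/N$. With all matrices evaluated at $\xi_0$, we therefore have
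\begin{align*}
\xi'_{k+1}-\xi_{k+1}&=\xi_k'-\xi_k-B_\rc\bar w/N_2+O(N_2\sigma/N^2),\\
y'_{k+1}-y_{k+1}&=A_\rs(y_k'-y_k)-B_\rs\bar w/N_2+O(N_2\sigma/N^2).
\end{align*}
Initially, $\xi_0'-\xi_0=B_\rc\bar w+O(\sigma/N^2)$ and $y_0'-y_0=O(\sigma/N)$. Hence $|z_k'-z_k|\leq C\sigma/N$ throughout, and $|x'_{N_2}-x_{N_2}|=o(\sigma/N)$. By Lemma~\ref{lem:steering}(i), we can achieve $x'_{N_2+n}=x_{N_2+n}$ with $|z_k'-z_k|=o(\sigma/N)$ during these $n$ steps. Afterwards we follow the prediction.

Summing the Taylor expansions of the $h_k$ and using~\eqref{eq:kkt}, we obtain
\begin{align*}
\frac{W(x_1)-W(x)}N\leq\sum_{k<N_2+n}\big(\tilde\Lc(z_k')-\tilde\Lc(z_k)\big)=p_0^\top(x_1-x_0)+\sum_{k<N_2+n}g_k,
\end{align*}
where $g_k=h_k(z_k')-h_k(z_k)-\nabla h_k(z_k)^\top(z_k'-z_k)$ and all differences are taken in the chart. Between $z_k$ and $z_k'$, the Hessian of $h_k-|w|^2$ is $O(\sigma/N)$. Thus $g_k=|w_k'-w_k|^2+O(\sigma^3/N^3)$, and
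\begin{align*}
\sum_{k<N_2+n} g_k=|\bar w|^2/N_2+o(\sigma^2/N^2)=o(\sigma^2/N^2).
\end{align*}
Finally, $\beta_0=O(\sigma/N^2)$ and~\eqref{eq:velocity} give
\begin{align*}
p_0^\top(x_1-x_0)=\alpha_0^\top B_\rc\bar w+o(\sigma^2/N^2)=-2|\bar w|^2+o(\sigma^2/N^2).
\end{align*}
Together with~\eqref{eq:wbar}, this proves~\eqref{eq:decrease}. $\hfill\qed$
\end{pf}

\subsection{Geodesic Motion and Exponential Stability}

We can now describe the closed loop. The bound on $V_N(x_0)$ in the next theorem holds, for a suitable $\bar V$ and all large $N$, on any set of states that can be steered to $\M$ in a bounded number of admissible steps. In particular, it holds in a neighborhood of $\M$.

\begin{Theorem}
\label{thm:geodesic}
Suppose that Assumption~\ref{ass:nl} holds and fix $\bar V$. There is $C>0$ such that, for every $\varepsilon>0$ and all sufficiently large $N$, every closed-loop trajectory $(x_k)$ with $V_N(x_0)\leq N\ell_\rs+\bar V$ is defined for all $k\geq0$ and has the following properties.
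\begin{enumerate}
\item[(i)] There are $k_1\leq C\log N$, with $k_1=0$ if $x_0\in\M$, and a shortest path $\gamma$ to $\Sc$ such that
\begin{align}
\label{eq:geodesic}
\big|x_k-\gamma(1-e^{-k/N})\big|\leq\varepsilon\qquad\text{for }k_1\leq k\leq N/\varepsilon .
\end{align}
Moreover, $\dist(x_k,\Sc)\leq Ce^{-k/N}+\varepsilon$ for all $k$.
\item[(ii)] If Assumption~\ref{ass:terminal} also holds, then for all $k$
\begin{align}
\label{eq:exp}
|x_k-x_\rs|\leq Ce^{-(1-\varepsilon)k/N}|x_0-x_\rs| .
\end{align}
If in addition $x_0\in\M$, then $|x_k-x_\rs|\geq C^{-1}e^{-(1+\varepsilon)k/N}|x_0-x_\rs|$ for all $k$.
\end{enumerate}
\end{Theorem}
\begin{pf}
\emph{Step 1: reaching the tube.} We use the turnpike argument of~\cite{Grune2013,Grune2014}. The initial value of $\V_N$ is bounded independently of $N$. Along a prediction from any state $x$ obeying this bound, $\sum\Lc_k\leq C$. Hence some $n$ consecutive steps, not including the first, cost at most $C/N$. By Lemma~\ref{lem:steering}(i), they can be replaced by $n+1$ steps of cost at most $C/N$. Dropping the first step gives
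\begin{align*}
\V_N(x_+)\leq\V_N(x)-\Lc(x,u)+C/N .
\end{align*}
Outside $\mathcal T_\delta$ the cost $\Lc$ is bounded away from zero, and $\V_N$ is bounded below. For large $N$ the closed loop therefore stays feasible and reaches $\mathcal T_\delta$ in a bounded number of steps. By Lemma~\ref{lem:coarse}, it then remains in $\mathcal T_\delta$ and is defined for all times.

\emph{Step 2: reaching the slow region.} From now on, $\xi_k$, $y_k$, $l_k$ and $d_k=d(\xi_k)$ refer to the closed loop. Outside the slow region, \eqref{eq:coarse} gives
\begin{align}
\label{eq:outside}
|y_{k+1}|\leq\rho_2|y_k|,\qquad l_k\leq C|y_k| .
\end{align}
Inside, it gives $|y_{k+1}|\leq\rho_2\kappa\sigma(x_k)/N$ and $\sigma(x_{k+1})\geq(1-C/N)\sigma(x_k)$. The slow region is thus invariant for large $N$. It contains $\M$.

\emph{Step 3: proof of (i).} Take $\sigma=1$. By~\eqref{eq:outside}, the slow region is entered at a time $k_1\leq C\log N$. Afterwards $|y_k|\leq\kappa/N$, and Lemma~\ref{lem:fine} gives
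\begin{align*}
W(x_{k+1})&\leq(1-2/N)W(x_k)+o(1/N),\\
d_{k+1}&\geq d_k-l_k\geq(1-1/N)d_k-o(1/N).
\end{align*}
We iterate both inequalities and use~\eqref{eq:value}, \eqref{eq:speed} and $k_1/N\to0$. Uniformly in $k\geq k_1$, we obtain
\begin{align}
\label{eq:law}
d_k=e^{-k/N}d_{k_1}+o(1),\qquad Nl_k=e^{-k/N}d_{k_1}+o(1).
\end{align}
The bound on $\dist(x_k,\Sc)$ follows.

Suppose that~\eqref{eq:geodesic} fails, for every $\gamma$, along a sequence of closed-loop trajectories with $N\to\infty$. By~\eqref{eq:law} and the Arzel\`a--Ascoli theorem, along a subsequence $d_{k_1}\to D$ and the curves $t\mapsto\xi_{k_1+\lfloor Nt\rfloor}$ converge locally uniformly to a curve $\zeta$ with
\begin{align*}
d(\zeta(t))=De^{-t},\qquad d_\M(\zeta(t),\zeta(t'))\leq D|e^{-t}-e^{-t'}| .
\end{align*}
Then $\gamma(1-e^{-t}):=\zeta(t)$ extends to a $D$-Lipschitz curve on $[0,1]$, which starts at distance $D$ from $\Sc$ and ends in $\Sc$. It is therefore a shortest path to $\Sc$, and it satisfies~\eqref{eq:geodesic} for large $N$ in the subsequence. This is a contradiction.

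\emph{Step 4: proof of (ii).} Take $\sigma=d$. In the tube, $|x_k-x_\rs|$ is comparable to $d_k+|y_k|$. In the slow region, Lemma~\ref{lem:fine} gives $W(x_k)=(1+o(1))d_k^2$ and
\begin{align*}
W(x_{k+1})\leq\Big(1-\frac{2-o(1)}N\Big)W(x_k),\qquad d_{k+1}\geq\Big(1-\frac{1+o(1)}N\Big)d_k .
\end{align*}
This proves both bounds for initial states in the slow region, and in particular on $\M$.

Let $x_0\in\mathcal T_\delta$. As long as the closed loop is outside the slow region, \eqref{eq:outside} gives $|y_k|\leq\rho_2^k|y_0|$ and $d_k\leq d_0+C|y_0|$, and also $d_k<N|y_k|/\kappa$. Therefore
\begin{align*}
d_k+|y_k|\leq C\min\{1,N\rho_2^k\}(d_0+|y_0|)\leq Ce^{-k/N}(d_0+|y_0|).
\end{align*}
By~\eqref{eq:outside}, this bound also holds at the entrance time, if there is one, with a larger $C$. Combining the two phases gives~\eqref{eq:exp} on $\mathcal T_\delta$. If $x_0\notin\mathcal T_\delta$, then $|x_0-x_\rs|\geq c$ and the tube is reached in a bounded number of steps, which only changes $C$. $\hfill\qed$
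\end{pf}

The theorem holds for every choice among non-unique predictions. It shows in particular that the closed loop cannot get stuck at a point from which several shortest paths lead to $\Sc$.

\begin{Example}
Let $x_+=x+u$ in $\R^2$, with $|x|\leq2$, $|u|\leq1$, no terminal cost, and
\begin{align*}
\ell(x,u)=(|x|^2-1)^2+|u|^2-\pi^\top u,\qquad\pi\in\R^2\setminus\{0\}.
\end{align*}
Assumption~\ref{ass:nl} holds with $\M$ the unit circle, $\bar u=0$ and $\lambda(x)=\pi^\top x$. The metric is arc length.

We claim that $\Sc=\{\pi/|\pi|\}$. Replacing each $x_k$ of a leaving arc by $|x_k|\pi/|\pi|$ preserves admissibility and does not increase the cost. It strictly decreases the cost, unless the arc lies on that ray or meets the origin. An arc on the ray that meets the origin is strictly improved by replacing $|x_k|$ by $\max\{|x_k|,1\}$. Hence all leaving arcs lie on the ray, which proves the claim.

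All points of the circle are equally good steady states. Nevertheless, for large $N$ the closed loop travels along the circle towards $\pi/|\pi|$, and the remaining angle decays as $e^{-k/N}$, whatever the size of $\pi$. This includes the start at $-\pi/|\pi|$, where the two directions of travel are equally good.
\end{Example}

\section{Conclusions}
\label{sec:conclusions}

We described the long-horizon closed loop of economic MPC in two settings in which strict dissipativity fails. For controllable linear quadratic problems, every terminal cost in the interior of the well-posed set admits a stabilizing optimal feedback for large $N$, and the leading terms of the slow poles depend only on the critical Jordan structure. For nonlinear problems satisfying Assumption~\ref{ass:nl}, the local Riccati equations define a metric, a backward OCP defines a target, and the closed loop follows a shortest path to it at rate $1/N$. In both settings, doubling a long horizon halves the rate of convergence in the cost-free directions, and no fixed terminal cost covered by our theorems changes this.

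The results are asymptotic and do not provide an explicit minimal horizon. The nonlinear theorem does not cover sets of optimal steady states that touch the constraints, nor the nonlinear counterparts of critical blocks with $m\geq2$ or $\mu\neq1$. These cases remain open.

\end{document}
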